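\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumerate,cite}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\qset}{\mathcal Q}
\newcommand{\states}{\mathcal X}
\newcommand{\walls}{\mathcal W}
\newcommand{\lQ}{\underline Q}
\DeclareMathOperator{\rot}{rot}

\begin{document}
\title{Sharp bounds on the number of steps in normal cone methods for imprecise continuous-time Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The number of steps in normal cone methods}
\institute{}
\maketitle

\begin{abstract}
For a polyhedral set of transition rate matrices, the imprecise Kolmogorov backward equation is solved by a single matrix exponential for as long as the solution stays in one normal cone. Methods built on this fact often finish in very few steps. Their known guarantees, however, are those of a uniform grid and deteriorate as the required accuracy increases.

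We determine the worst-case order of the number of steps. Suppose that there are $m$ states and that the normal cones are separated by $H$ hyperplanes. For fixed $m$, the exact solution on $[0,T]$ is given by $O((1+\|\qset\|T)H^{m-2})$ matrix exponentials, and this order is attained. A simple adaptive method obeys the same bound at every accuracy. For an unrestricted number of states, unit horizon and accuracy $e^{-L}$, the same method takes at most $\exp((1+o(1))\sqrt{2L\ln H})$ steps when $\ln L\ll\ln H\ll L$. No choice of matrices and time points achieves a smaller exponent in the worst case.

\keywords{Imprecise Markov chain in continuous time \and Normal cone \and Matrix exponential \and Number of switches.}
\end{abstract}

\section{Introduction}

Lower expectations for an imprecise continuous-time Markov chain are obtained from a nonlinear version of the Kolmogorov backward equation \cite{skulj15,krak}. Every evaluation of its right-hand side is an optimization over a set $\qset$ of rate matrices, so numerical methods are usually compared by the number of optimization steps. To reach error $E$ on $[0,T]$ for a gamble of unit norm, the grid methods of \cite{skulj15,krak,erreygers} take of the order of $\|\qset\|^2T^2/E$ steps in the worst case.

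\v{S}kulj \cite{skulj15,skulj20} proposed to keep one minimizing matrix for as long as the solution remains in, or near, its normal cone. The main error estimate of \cite[Theorem~3]{skulj20} states that a step of length $t$, certified to stay within $\varepsilon$ of the cone, has error at most $(e^{\|\qset\|t}-1)\iota(\qset)\varepsilon/\|\qset\|$. Here $\iota(\qset)$ is the diameter of $\qset$. This controls a step once it has been found, but does not say how many steps will be needed. The examples in \cite{skulj20} take between 3 and 40 steps, while the general guarantee given there is that of the uniform grid.

The same equation governs continuous-time Markov decision processes, where more is known. Miller \cite{miller} proved that the minimizing matrix needs to change only finitely often on a bounded interval. The decision procedure of Majumdar, Salamati and Soudjani \cite{majumdar} finds this finite number by enumeration. Finiteness holds for general Lipschitz conewise linear systems \cite{camlibel}, and Shen \cite{shen} showed that the number of switches is uniformly bounded in families satisfying suitable uniformity conditions. Adaptive methods with a posteriori error control were developed in \cite{buchholz,butkova}. The best a priori dependence on the accuracy that we know of is due to Fearnley, Rabe, Schewe and Zhang \cite{fearnley}. For normalized rates, their scheme of level $d$ uses about $T(T/E)^{1/d}$ intervals. Each is divided further into pieces, whose number is bounded by a quantity that grows more than exponentially with $d$. To our knowledge, the worst-case order of the number of steps has not been determined for either the exact or the approximate problem.

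The purpose of this article is to determine it. The relevant parameter is the number $H$ of hyperplanes, called walls, that separate the normal cones. Our main result, Theorem~\ref{thm-main}, says that for $m\geqslant3$ states the exact solution consists of at most
\begin{equation}\label{eq-n0}
 n_0=(m-2)!\,(2H)^{m-2}\bigl(4+34\,m^{5/2}\|\qset\|T\bigr)
\end{equation}
matrix exponential steps. It also says that the normal cone method, with a new stopping rule, reaches any prescribed error $E>0$ in at most $n_0$ steps. The bound does not involve $E$, the initial gamble, or the angles between the walls, and no nondegeneracy is assumed.

Since $n_0$ grows quickly with $m$, Theorem~\ref{thm-free} gives a second bound for the same method, which does not involve $m$. For $\|\qset\|T\leqslant1$, $E=e^{-L}$ and $\ln L\ll\ln H\ll L$ it reads
\begin{equation}\label{eq-intro}
 \exp\bigl((\sqrt2+o(1))\sqrt{L\ln H}\bigr).
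\end{equation}
Optimizing the level in \cite[Lemmas~9 and~11]{fearnley} gives a number of pieces of the same form, with $2$ in place of $\sqrt2$ and with a count of pairs of actions in place of $H$.

We complement both bounds by a family of examples. These show that the order $(1+\|\qset\|T)H^{m-2}$ in \eqref{eq-n0} is optimal for every $m\geqslant3$, and that the constant $\sqrt2$ in \eqref{eq-intro} is optimal too. The lower bounds apply to every method that composes exponentials of matrices from $\qset$.

Section~\ref{s-model} fixes the notation. The required facts on normal cones are proved in Section~\ref{s-cones}, and those on the rotation of curves, our main analytic tool, in Section~\ref{s-rot}. Section~\ref{s-method} describes the method and bounds its error. The number of steps is estimated in Section~\ref{s-steps}, and the examples are given in Section~\ref{s-examples}.

\section{Imprecise Markov chains in continuous time}\label{s-model}

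\subsection{Imprecise transition rate matrices}

The state space $\states$ has $m\geqslant3$ elements, and gambles are vectors in $\RR^m$. We write $qf$ for the standard inner product, $|f|$ for the Euclidean norm, $\|f\|$ for the maximum norm, and $\|f\|_c=\frac12(\max f-\min f)$. A \emph{rate matrix} has non-negative off-diagonal entries and zero row sums.

Throughout, $\qset=\times_{k\in\states}\qset_k$ is a set of rate matrices with separately specified rows, and every row set $\qset_k$ is a non-empty polytope. Put
\[
 \lambda=\|\qset\|=\max_k\max_{q\in\qset_k}\|q\|_1,
 \qquad [\lQ f]_k=\min_{q\in\qset_k}qf .
\]
For every $f$ some $Q\in\qset$ satisfies $Qf=\lQ f$. The operator $\lQ$ is positively homogeneous, its value does not change when a constant is added to $f$, and $\|\lQ f-\lQ g\|\leqslant\lambda\|f-g\|$. We exclude the precise case, in which $\qset$ is a singleton.

Given a gamble $h$ and $T>0$, we denote by $h_t$ the unique solution of
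\begin{equation}\label{eq-kbe}
 h_t'=\lQ h_t,\qquad h_0=h,\qquad 0\leqslant t\leqslant T .
\end{equation}
Its $k$-th component is the lower expectation of $h$ at time $t$ for the chain started in $k$; see \cite{skulj15,krak}.

\subsection{Schedules}

A \emph{schedule with $n$ steps} consists of time points $0=t_0<\dots<t_n=T$ and matrices $Q^1,\dots,Q^n\in\qset$. It generates the approximation
\[
 \hat h_0=h,\qquad \hat h_t=e^{(t-t_{i-1})Q^i}\hat h_{t_{i-1}}\quad(t_{i-1}\leqslant t\leqslant t_i).
\]
We write $Q(t)$ for the matrix in use at time $t$. The \emph{residual} of the schedule is $r_t=\|Q(t)\hat h_t-\lQ\hat h_t\|$, and its \emph{error} is $\|\hat h_T-h_T\|$. A schedule is \emph{exact} if its error is zero.

\section{Normal cones and their walls}\label{s-cones}

\subsection{Walls}

The normal cone of $q\in\qset_k$ consists of the gambles $f$ with $qf=[\lQ f]_k$. The cones of two adjacent vertices meet in the hyperplane orthogonal to the edge between them.

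\begin{definition}
Let $\walls$ contain one vector $w$, with $\|w\|_1=1$, for each direction (up to sign) of an edge of any of the polytopes $\qset_k$. The hyperplanes $w^\perp$, $w\in\walls$, are the \emph{walls} of $\qset$, and $H=|\walls|\geqslant1$ is their number.
\end{definition}

Every $w\in\walls$ is orthogonal to the constant gamble $1_\states$.

\begin{remark}
Suppose that, as in \cite{skulj20}, the rows are described by $q1_\states=0$ and lower bounds on $qf$ for $N$ gambles $f$ common to all rows. An edge direction is then determined by $m-2$ of these gambles, so $H\leqslant\binom N{m-2}$. For interval-valued rates, $H\leqslant\binom m2$. If every row set has at most $a$ vertices, then $H\leqslant m\binom a2$.
\end{remark}

The following lemma bounds the loss from using a minimizer outside its cone. Its proof follows the usual path of parametric linear programming; for the use of edge directions in this context, compare \cite{onn}.

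\begin{lemma}\label{lem-path}
Let $P\subset\RR^m$ be a polytope and $\mathcal V$ a finite set of non-zero, pairwise non-parallel vectors. Suppose that the difference of any two adjacent vertices of $P$ has the form $\gamma v$ with $v\in\mathcal V$ and $|\gamma|\leqslant D$. If $q\in P$ minimizes $qa$, then for every $f$
\[
 qf-\min_{p\in P}pf\leqslant D\sum_{v\in\mathcal V:\ (va)(vf)\leqslant0}|vf| .
\]
\end{lemma}

\begin{proof}
The left-hand side is affine in $q$, so we may assume that $q$ is a vertex. Its normal cone then has non-empty interior. Choose $a'$ in this interior close to $a$, and $f'$ close to $f$, so that neither lies on a hyperplane $v^\perp$ and no point of the segment $[a',f']$ lies on two of them. These conditions hold outside the zero set of a non-zero polynomial in $(a',f')$.

All edges of the face of $P$ that minimizes a vector $g$ are orthogonal to $g$. Hence, as $g$ moves from $a'$ to $f'$, the minimizing vertex changes only when $g$ crosses some $v^\perp$, and then along an edge parallel to $v$. Each hyperplane is crossed at most once. Therefore
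\[
 qf'-\min_{p\in P}pf'\leqslant D\sum_{v:\ (va')(vf')<0}|vf'| .
\]
If $(a',f')$ is close enough to $(a,f)$, every $v$ in this sum satisfies $(va)(vf)\leqslant0$. Passing to the limit proves the claim.\qed
\end{proof}

The lemma applies to each $\qset_k$ with $\mathcal V=\walls$ and $D=2\lambda$.

\begin{corollary}\label{cor-sign}
Let $x_t\in\RR^m$ be continuous on a compact interval $I$. Suppose that for each $w\in\walls$ either $wx_t\geqslant0$ on $I$ or $wx_t\leqslant0$ on $I$. Then a single $Q\in\qset$ satisfies $Qx_t=\lQ x_t$ on $I$.
\end{corollary}

\begin{proof}
Let $a$ be the mean value of $x$ on $I$ and choose $Q$ with $Qa=\lQ a$. If $wx_t\neq0$, then $(wa)(wx_t)>0$. So the sum in Lemma~\ref{lem-path} vanishes for $f=x_t$.\qed
\end{proof}

\subsection{Approximate linearity on subspaces}

For a subspace $V\subseteq\RR^m$, project the vectors of $\walls$ orthogonally onto $V$. Let $\walls_V$ contain one Euclidean unit vector for each direction (up to sign) among the non-zero projections. We need a version of Corollary~\ref{cor-sign} in which the walls may be crossed by a bounded amount.

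\begin{lemma}\label{lem-linear}
Let $\dim V=\ell$ and let $K\subset V$ be non-empty and compact. Suppose that for each $v\in\walls_V$ either $va\geqslant-1$ for all $a\in K$, or $va\leqslant1$ for all $a\in K$. Then some $Q\in\qset$ satisfies
\[
 \|Qa-\lQ a\|\leqslant2\lambda\ell\,|\walls_V|\qquad\text{for all }a\in K .
\]
\end{lemma}

\begin{proof}
The case $\ell=0$ is trivial. Otherwise, replace $K$ by its convex hull and orient each $v$ so that $va\geqslant-1$ on $K$. Let $c$ be the centroid of $K$ within its affine hull. We use Minkowski's classical property of the centroid \cite{bonnesen}: if a compact convex set $K$ has dimension at most $\ell$, then $c+(c-a)/\ell\in K$ for all $a\in K$. It gives
\[
 -1\leqslant va\leqslant\ell+(\ell+1)\,vc\qquad(a\in K).
\]
Suppose that $(vc)(va)\leqslant0$. If $vc\leqslant0$, then $va\leqslant\ell$, and if $vc>0$, then $va\leqslant0$. In both cases $|va|\leqslant\ell$.

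Choose $Q$ with $Qc=\lQ c$, and let $P$ be the orthogonal projection of $\qset_k$ onto $V$. Projecting does not change inner products with vectors of $V$. Every edge of $P$ is the image of a face of $\qset_k$, and is therefore parallel to the image of an edge of that face. Its length is at most $2\lambda$. Lemma~\ref{lem-path}, applied to $P$ with $\mathcal V=\walls_V$ and $D=2\lambda$, gives the required bound in row $k$.\qed
\end{proof}

\section{Rotation of curves}\label{s-rot}

Let $Y$ be a Lipschitz, nowhere vanishing curve in a Euclidean space, defined on a compact interval $I$ of length $|I|$. Its \emph{rotation} is the length of its radial projection onto the unit sphere,
\[
 \rot_I(Y)=\int_I\bigl|(Y/|Y|)'\bigr|\dd t\leqslant\int_I\frac{|Y'|}{|Y|}\dd t .
\]
Rotation is finite, additive over subintervals, and at least the angle between any two values of $Y$. Relations involving derivatives are understood to hold almost everywhere.

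Khovanskii and Yakovenko \cite{ky} generalized Rolle's theorem by bounding the rotation of a curve in terms of that of its velocity. The next lemma is their inequality with a perturbation term.

\begin{lemma}\label{lem-rolle}
Let $Y$ and $Z$ be Lipschitz and nowhere zero on $I$. Suppose that $|Y'-\nu Z|\leqslant\gamma|Y|$ for constants $\nu,\gamma\geqslant0$. Then
\[
 \rot_I(Y)\leqslant\rot_I(Z)+\pi+2\gamma|I| .
\]
\end{lemma}

\begin{proof}
Put $u=Y/|Y|$ and $v=Z/|Z|$. The angle $\theta\in[0,\pi]$ between them is Lipschitz. We have $u'=\alpha+\beta$, where $\alpha$ and $\beta$ are the projections onto $u^\perp$ of $\nu Z/|Y|$ and $(Y'-\nu Z)/|Y|$, respectively. Thus $|\beta|\leqslant\gamma$ and $\alpha v=|\alpha|\sin\theta$. Since $\beta\perp u$ and $v'\perp v$, differentiating $\cos\theta=uv$ gives
\[
 -\theta'\sin\theta=\alpha v+\beta v+uv'\geqslant(|\alpha|-\gamma-|v'|)\sin\theta .
\]
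So $|\alpha|\leqslant|v'|-\theta'+\gamma$ wherever $0<\theta<\pi$. Where $\theta\in\{0,\pi\}$ the same inequality holds, because there $\alpha=0$, and $\theta'=0$ whenever it exists. Hence $|u'|\leqslant|v'|-\theta'+2\gamma$, and integration finishes the proof.\qed
\end{proof}

We now show that the output of a linear system rotates little if the perturbation of the system is bounded by the output itself. This is a vector analogue of a lemma of Sussmann \cite{sussmann} on the zeros of scalar switching functions.

\begin{lemma}\label{lem-output}
Let $U$ and $V$ be Euclidean spaces, $\ell=\dim V$, and $\nu,\varepsilon>0$. Let $A\colon V\to V$ and $B\colon V\to U$ be linear maps, of operator norm at most $\nu/(2\ell)$ if $\ell\geqslant1$. Suppose that Lipschitz curves $y\colon I\to U$ and $z\colon I\to V$ satisfy
\[
 |y'-Bz|\leqslant\tfrac12\nu\rho,\qquad|z'-Az|\leqslant\tfrac12\nu\rho,
 \qquad\text{where }\rho=(|y|^2+\varepsilon^2)^{1/2}.
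\]
Then the curve $(y,\varepsilon)$ in $U\times\RR$ satisfies
\[
 \rot_I(y,\varepsilon)\leqslant\pi\ell+4(\ell+1)\nu|I| .
\]
\end{lemma}

\begin{proof}
For $\ell=0$ this follows from $|y'|\leqslant\nu\rho/2$. Let $\ell\geqslant1$. Put $y_0=y$ and $y_i=\nu^{-i}BA^{i-1}z$ for $1\leqslant i\leqslant\ell+1$. The functions $g_i=y_i'-\nu y_{i+1}$, $0\leqslant i\leqslant\ell$, satisfy $|g_i|\leqslant2^{-i-1}\nu\rho$, so $\sum_i|g_i|\leqslant\nu\rho$. Define
\[
 Y_i=(y_i,y_{i-1},\dots,y_0,0,\dots,0;\varepsilon)\in U^{\ell+1}\times\RR
 \qquad(0\leqslant i\leqslant\ell).
\]
Then $|Y_i|\geqslant\rho>0$. For $i<\ell$, the vector
\[
 Y_i'-\nu Y_{i+1}=(g_i,\dots,g_0,-\nu y_0,0,\dots,0;-\nu\varepsilon)
\]
has norm at most $2\nu\rho\leqslant2\nu|Y_i|$. By Lemma~\ref{lem-rolle},
\begin{equation}\label{eq-chain}
 \rot_I(Y_i)\leqslant\rot_I(Y_{i+1})+\pi+4\nu|I| .
\end{equation}
The Cayley--Hamilton theorem gives $A^\ell=\sum_{j=1}^\ell c_jA^{\ell-j}$ with $|c_j|\leqslant\binom\ell j\bigl(\frac\nu{2\ell}\bigr)^j$. Therefore $y_{\ell+1}=\sum_{j=1}^\ell c_j\nu^{-j}y_{\ell+1-j}$, and
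\[
 |y_{\ell+1}|\leqslant\Bigl(\bigl(1+\tfrac1{2\ell}\bigr)^\ell-1\Bigr)|Y_\ell|\leqslant|Y_\ell| .
\]
Since $Y_\ell'=\nu(y_{\ell+1},\dots,y_1;0)+(g_\ell,\dots,g_0;0)$, we get $|Y_\ell'|\leqslant3\nu|Y_\ell|$, and so $\rot_I(Y_\ell)\leqslant3\nu|I|$. Adding the inequalities \eqref{eq-chain} gives the bound for $\rot_I(Y_0)=\rot_I(y,\varepsilon)$.\qed
\end{proof}

\section{The matrix exponential method}\label{s-method}

\subsection{Error estimation}

The following estimates are standard comparison arguments. We include the proof because we need both directions.

\begin{proposition}\label{prop-error}
Every schedule satisfies $\hat h_t\geqslant h_t$ and, for all $t\in[0,T]$ and $k\in\states$,
\[
 e^{-\lambda t/2}\int_0^t[Q(s)h_s-\lQ h_s]_k\dd s
 \;\leqslant\;\|\hat h_t-h_t\|\;\leqslant\;\int_0^tr_s\dd s .
\]
\end{proposition}

\begin{proof}
The difference $D_t=\hat h_t-h_t$ satisfies $D_0=0$ and
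\[
 D_t'=Q(t)D_t+\bigl(Q(t)h_t-\lQ h_t\bigr).
\]
The last term is non-negative, and exponentials of rate matrices are stochastic. Hence $D_t\geqslant0$ by variation of constants. Diagonal entries of $Q(t)$ are at least $-\lambda/2$, so $[Q(t)D_t]_k\geqslant-\frac\lambda2D_t(k)$. The first inequality follows.

For almost every $t$, the derivative of $\|D_t\|$ equals $D_t'(k)$ for a state $k$ at which $D_t$ is maximal. Choose $Q^*\in\qset$ with $Q^*h_t=\lQ h_t$. Then
\[
 D_t'(k)\leqslant r_t+[\lQ\hat h_t-\lQ h_t]_k\leqslant r_t+[Q^*D_t]_k\leqslant r_t ,
\]
which gives the second inequality.\qed
\end{proof}

\begin{remark}
Under the hypotheses of \cite[Theorem~3]{skulj20}, the residual is at most $\iota(\qset)\varepsilon$, by Theorem~2 of that paper. So the factor $(e^{\lambda t}-1)/\lambda$ in the error estimate there can be replaced by $t$.
\end{remark}

\subsection{The stopping rule}

During step $i$ we measure how far the approximation has moved past the walls:
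\[
 \Delta_i(t)=2\lambda\sum_{w\in\walls:\ (w\hat h_{t_{i-1}})(w\hat h_t)\leqslant0}|w\hat h_t| .
\]
The contribution of $w$ to the sum is the positive part, the negative part or the absolute value of $w\hat h_t$, depending on the sign of $w\hat h_{t_{i-1}}$. Thus $\Delta_i$ is continuous and $\Delta_i(t_{i-1})=0$.

\begin{definition}
Let $\eta>0$. A schedule with $n$ steps is an \emph{$\eta$-run} if $r_t\leqslant\eta$ on $[0,T]$ and $\Delta_i(t_i)\geqslant\eta/2$ for all $i<n$.
\end{definition}

To reach error $E$, put $\eta=E/T$ and repeat the following for $i=1,2,\dots$ until time $T$ is reached.
\begin{enumerate}
\item Find any $Q^i\in\qset$ with $Q^i\hat h_{t_{i-1}}=\lQ\hat h_{t_{i-1}}$. This takes $m$ linear programs.
\item Follow $\hat h_t=e^{(t-t_{i-1})Q^i}\hat h_{t_{i-1}}$ up to any time $t_i\leqslant T$ such that $\Delta_i\leqslant\eta$ on $[t_{i-1},t_i]$ and either $\Delta_i(t_i)\geqslant\eta/2$ or $t_i=T$.
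\end{enumerate}
By Lemma~\ref{lem-path}, $r_t\leqslant\Delta_i(t)$ during step $i$. So for every $n$, the first $n$ steps form an $\eta$-run on $[0,t_n]$. The bounds of the next section therefore also prove that the procedure terminates. The same inequality shows that one still obtains an $\eta$-run if the residual itself is monitored in place of $\Delta_i$.

\begin{remark}
Given $\walls$, locating $t_i$ requires no linear programming. On a stretch of length $1/\lambda$, the Taylor polynomial of degree $d$ approximates $\hat h_t$ to within $2\|h\|_c/(d+1)!$. Take $d$ so that this is at most $\eta/(16\lambda H)$. This yields a piecewise polynomial within $\eta/8$ of $\Delta_i$, and one may stop when it first becomes at least $3\eta/4$. Only roots of univariate polynomials are needed for this.
\end{remark}

\section{Estimation of the number of steps}\label{s-steps}

\subsection{A bound independent of the accuracy}

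The idea is to bound the rotation of the projection of the solution onto every subspace $U$. As long as no wall is crossed by much more than the size of this projection, Lemmas~\ref{lem-linear} and~\ref{lem-output} apply. A large crossing, in turn, makes the projection onto one of at most $H$ larger subspaces rotate. This leads to an induction on the codimension of $U$.

\begin{proposition}\label{prop-rot}
Let $\varepsilon>0$, and let $x\colon[0,T]\to\RR^m$ be Lipschitz with $\|x'-\lQ x\|\leqslant4\lambda\varepsilon$. Put $c=16m^{5/2}\lambda T$. Then
\[
 \sum_{w\in\walls}\rot_{[0,T]}\Bigl(\frac{wx}{|w|},\varepsilon\Bigr)
 \leqslant\Sigma:=\sqrt e\,\Bigl(c+\frac\pi2\Bigr)(m-2)!\,(2H)^{m-2}.
\]
\end{proposition}

\begin{proof}
Consider orthogonal decompositions $1_\states^\perp=U\oplus V$ with $\ell=\dim V\leqslant m-2$. Let $y$ and $z$ be the projections of $x$ onto $U$ and $V$, and put
\[
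 \rho=(|y|^2+\varepsilon^2)^{1/2},\qquad R(U)=\rot_{[0,T]}(y,\varepsilon).
\]
Let $R_\ell$ be the supremum of $R(U)$ over the decompositions with $\dim V=\ell$. It is at most $\varepsilon^{-1}\int_0^T|x'|\dd t$, hence finite. Put $H_0=H_1=1$ and $H_\ell=H$ for $\ell\geqslant2$. A line has only one direction, so $|\walls_V|\leqslant H_\ell$. We claim that
\begin{equation}\label{eq-rec}
 R_0\leqslant c,\qquad R_\ell\leqslant2\ell H_\ell R_{\ell-1}+\pi\ell+cH_\ell\quad(1\leqslant\ell\leqslant m-2).
\end{equation}

Fix a decomposition. Call a closed interval \emph{critical} if, for some $v\in\walls_V$, it contains a time at which $vz\geqslant\rho$ and a time at which $vz\leqslant-\rho$. The curve associated with $U\oplus\RR v$ is $(y+(vz)v,\varepsilon)$. Its angle with $(v,0)$ is at most $\pi/4$ at the first of these times and at least $3\pi/4$ at the second. So it has rotation at least $\pi/2$ on the interval.

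Put $s_0=0$. While $[s_j,T]$ is critical, let $s_{j+1}$ be the least time for which $[s_j,s_{j+1}]$ is critical. It exists by continuity, and $s_{j+1}>s_j$ because $\rho>0$. Together with the final non-critical interval, this divides $[0,T]$ into at most
\begin{equation}\label{eq-count}
 1+\frac2\pi\sum_{v\in\walls_V}R(U\oplus\RR v)
\end{equation}
intervals. For $\ell=0$ the sum is empty.

Let $I$ be one of these intervals. For no $v\in\walls_V$ can both $vz>\rho$ and $vz<-\rho$ occur on $I$, since a shorter initial part of $I$ would then be critical. Hence Lemma~\ref{lem-linear} applies to $K=\{z_t/\rho_t\colon t\in I\}$. By homogeneity, it gives $Q\in\qset$ with $\|Qz-\lQ z\|\leqslant2\lambda\ell H_\ell\rho$ on $I$. Since $x-y-z$ is a multiple of $1_\states$, we also have $\|\lQ x-\lQ z\|\leqslant\lambda\|y\|\leqslant\lambda\rho$. Using $\varepsilon\leqslant\rho$ and $\ell\leqslant m-2$, we obtain
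\[
 |x'-Qz|\leqslant\sqrt m\,\lambda(5+2\ell H_\ell)\rho\leqslant\tfrac12\nu\rho,
 \qquad\text{where }\nu=2\sqrt m\,(2m+1)\lambda H_\ell .
\]
Let $A$ and $B$ be the restriction of $Q$ to $V$ followed by the projection onto $V$ and $U$, respectively. Their Euclidean operator norms are at most $\sqrt m\,\lambda$, which is at most $\nu/(2\ell)$ if $\ell\geqslant1$. Projecting the last inequality onto $U$ and $V$ verifies the hypotheses of Lemma~\ref{lem-output}, and so
\[
 \rot_I(y,\varepsilon)\leqslant\pi\ell+4(m-1)\nu|I|\leqslant\pi\ell+16m^{5/2}\lambda H_\ell|I| .
\]
Summing over the intervals counted in \eqref{eq-count} proves \eqref{eq-rec}.

To solve the recursion, put $\Pi_\ell=\prod_{j=1}^\ell2jH_j$, with $\Pi_0=1$. Since $\Pi_\ell\geqslant2^\ell\ell!\,H_\ell$,
\[
 \frac{R_\ell}{\Pi_\ell}\leqslant\frac{R_{\ell-1}}{\Pi_{\ell-1}}+\frac{\pi\ell+c}{2^\ell\ell!},
 \qquad\text{whence}\qquad
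 \frac{R_\ell}{\Pi_\ell}\leqslant\sum_{j\geqslant0}\frac{\pi j+c}{2^jj!}=\sqrt e\,\Bigl(c+\frac\pi2\Bigr).
\]
Each of the $H$ terms in the statement equals $R(\RR w)$ and is at most $R_{m-2}$. Finally, $H\Pi_{m-2}=(m-2)!\,(2H)^{m-2}$.\qed
\end{proof}

\begin{theorem}\label{thm-main}
Let $\qset$ have $m\geqslant3$ states and $H$ walls, let $h$ be any gamble, and put
\[
 n_0=(m-2)!\,(2H)^{m-2}\bigl(4+34\,m^{5/2}\|\qset\|T\bigr).
\]
\begin{enumerate}[(i)]
\item The solution of \eqref{eq-kbe} on $[0,T]$ is generated by a schedule with at most $n_0$ steps.
\item For every $\eta>0$, every $\eta$-run has error at most $\eta T$ and at most $n_0$ steps.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $2\sqrt e<3.3$, $64\sqrt e/\pi<34$ and $(m-2)!\,(2H)^{m-2}\geqslant2$. Hence $1+4\Sigma/\pi\leqslant n_0$.

(i) Proposition~\ref{prop-rot} applies to $x_t=h_t$ for every $\varepsilon>0$. Suppose that $wh_t$ takes non-zero values of alternating signs at $s+1$ increasing times. Then the lower limit of the rotation of $(wh_t/|w|,\varepsilon)$, as $\varepsilon\to0$, is at least $\pi s$. So the functions $wh_t$, $w\in\walls$, have at most $\Sigma/\pi$ sign changes in total. We can therefore divide $[0,T]$ into at most $1+\Sigma/\pi$ intervals on which none of them takes both signs. By Corollary~\ref{cor-sign}, on each of these intervals $h_t'=Qh_t$ for a single $Q\in\qset$.

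(ii) The error bound follows from Proposition~\ref{prop-error}. Apply Proposition~\ref{prop-rot} to $x_t=\hat h_t$ with $\varepsilon=\eta/(4\lambda)$. For $i<n$, let $\walls_i$ be the set of $w$ with $(w\hat h_{t_{i-1}})(w\hat h_{t_i})\leqslant0$. The condition $\Delta_i(t_i)\geqslant\eta/2$ says that $\sum_{w\in\walls_i}|w\hat h_{t_i}|\geqslant\varepsilon$. Since $|w|\leqslant1$, for $w\in\walls_i$ the curve $(w\hat h_t/|w|,\varepsilon)$ has rotation at least $\arctan(|w\hat h_{t_i}|/\varepsilon)$ during step $i$. The arctangent is subadditive on $[0,\infty)$, so these rotations add up to at least $\pi/4$. Hence $(n-1)\pi/4\leqslant\Sigma$.\qed
\end{proof}

\subsection{A bound independent of the number of states}

The next proof uses piecewise polynomial Picard iterates, as in \cite{fearnley}. There, all levels share one time grid. We refine the grid at every level, in proportion to the number of pieces already present, and this produces the constant $\sqrt2$. The iterates serve only the analysis and are never computed.

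\begin{theorem}\label{thm-free}
Let $\eta>0$, and let $L\geqslant3$ be an integer with $\eta\geqslant e^{-L}\|\qset\|\,\|h\|_c$. Then the number of steps of every $\eta$-run is at most
\[
 2\,\lceil\|\qset\|T\rceil\,(2HL)^4\exp\sqrt{2L\ln(2HL)} .
\]
\end{theorem}

\begin{proof}
If $h$ is constant, the run has one step. Otherwise, rescale time, subtract a constant from $h$ and rescale $h$, so that $\lambda=1$, $\|h\|=1$ and $\eta\geqslant e^{-L}$. Then $\|\hat h_t\|\leqslant1$. Put
\[
 b=2HL,\qquad d=\max\bigl\{3,\bigl\lceil\sqrt{2L/\ln b}\,\bigr\rceil\bigr\}.
\]
We have $d\leqslant L$ and $b^{-d^2/2}\leqslant\eta$.

Let $J\subseteq[0,T]$ be an interval of length at most $1$. For $0\leqslant j\leqslant d$ we construct a function $u_j\colon J\to\RR^m$, not necessarily continuous, with at most $b^j$ polynomial pieces of degree at most $j$. Let $e_j=\sup_J\|\hat h_t-u_j(t)\|$. Start with $u_0=0$, so that $e_0\leqslant1$.

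Given $u_j$ with $j<d$, cut each piece at the roots of those polynomials $wu_j$, $w\in\walls$, that do not vanish identically on it. This gives at most $1+jH\leqslant b/2$ parts per piece. By Corollary~\ref{cor-sign}, $\lQ u_j$ is a polynomial of degree at most $j$ on each part. Now divide $J$ into $b^{j+1}/2$ equal cells, and on the cell with midpoint $s$ put
\[
 u_{j+1}(t)=\hat h_s+\int_s^t\lQ u_j(r)\dd r .
\]
This function has at most $b^{j+1}$ pieces, of degree at most $j+1$. Since $\|\hat h_t'-\lQ u_j(t)\|\leqslant\eta+e_j$, we have $e_{j+1}\leqslant b^{-j-1}(e_j+\eta)$. By induction,
\[
 e_j\leqslant b^{-j(j+1)/2}+2\eta b^{-j}\qquad(1\leqslant j\leqslant d).
\]
As $d\geqslant3$ and $b\geqslant6H$, it follows that
\[
 e_d\leqslant\eta\bigl(b^{-3/2}+2b^{-3}\bigr)<\vartheta:=\frac\eta{8H}.
\]
Covering $[0,T]$ by $\lceil T\rceil$ such intervals $J$, we divide it into $M\leqslant\lceil T\rceil b^d$ closed pieces. On each of them, a polynomial $u$ of degree at most $d$ satisfies $\|\hat h_t-u(t)\|<\vartheta$.

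At most $M-1$ steps of the run contain an endpoint of a piece in their interior. Consider any other step $i<n$, which lies in a single piece. Since $\Delta_i(t_i)\geqslant\eta/2$, there are $w\in\walls$ and $\sigma=\pm1$ with
\[
 \sigma w\hat h_{t_{i-1}}\leqslant0,\qquad\sigma w\hat h_{t_i}\geqslant2\vartheta .
\]
Because $\|w\|_1=1$, the polynomial $\sigma wu-\vartheta$ is negative at $t_{i-1}$ and positive at $t_i$. So it is non-constant and has a root inside the step. Each piece contains at most $2Hd\leqslant b$ such roots. Thus $n-1\leqslant M-1+Mb$, and $n\leqslant2\lceil T\rceil b^{d+1}$. The theorem follows from $d+1\leqslant4+\sqrt{2L/\ln b}$.\qed
\end{proof}

\section{Examples requiring many steps}\label{s-examples}

We construct a piecewise linear system in which each coordinate oscillates $b$ times as often as the previous one, and then realize it as an imprecise Markov chain. Multiplying oscillations by repeated folding is familiar from work on neural networks \cite{telgarsky}; here every fold is followed by an integration. An embedding of linear systems into Markov decision processes was used for a different purpose in \cite{majumdar}.

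\subsection{An oscillating system}

Fix integers $p,b\geqslant1$ and a number $\tau\in(0,1]$. Put
\begin{gather*}
 m=p+2,\qquad H=p(4b+2)+2,\qquad\omega=\frac1{28m},\qquad\kappa=\frac\omega H,\\
 v_j=\frac{(6b)^j}\tau,\qquad\alpha_1=\frac{2\omega}{v_1},\qquad\alpha_{j+1}=\frac{2\kappa\alpha_j}{v_{j+1}} .
\end{gather*}
Note that $9b\alpha_j\leqslant9b\alpha_1=3\omega\tau<1$.

Let $\varphi\colon\RR\to\RR$ vanish outside $[0,6b]$. For $0\leqslant i<b$, let it interpolate linearly the values $0,1,1,-1,-1,0$ at the points $6i,6i+1,6i+2,6i+4,6i+5,6i+6$. Its set $S$ of kinks has $4b+2$ elements, and at $a\in S$ the slope jumps by $\sigma_a=\pm1$. Hence $\varphi(s)=\frac12\sum_{a\in S}\sigma_a|s-a|$. The primitive $\Phi(s)=\int_0^s\varphi$ is non-negative and vanishes at $0$ and $6b$. It lies in $[\frac12,\frac32]$ exactly on the intervals $[6i+1,6i+2]$ and $[6i+4,6i+5]$, where its slope is $1$ and $-1$, respectively.

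For $y=(y_0,\dots,y_p)$, define the linear forms
\[
 w_{j,a}(y)=y_j-(a+3b)\alpha_jy_0\qquad(1\leqslant j\leqslant p,\ a\in S).
\]
Define a vector field $F$ by
\[
 F_0=2\omega\bigl((-y_1)^+-(y_1-y_0)^+\bigr),\qquad F_1=2\omega y_0,
\]
and, for $1\leqslant j<p$, by $F_{j+1}=0$ if $y_0\leqslant0$ and
\begin{equation}\label{eq-F}
 F_{j+1}=2\kappa\alpha_jy_0\,\varphi\Bigl(\frac{y_j}{\alpha_jy_0}-3b\Bigr)
 =\kappa\sum_{a\in S}\sigma_a|w_{j,a}(y)|\qquad\text{if }y_0>0 .
\end{equation}
The function $F_{j+1}$ vanishes outside the sector $3b\alpha_jy_0<y_j<9b\alpha_jy_0$. The field $F$ is continuous, and it is linear on every cell cut out by the $H$ hyperplanes
\begin{equation}\label{eq-planes}
 y_1=0,\qquad y_1=y_0,\qquad w_{j,a}(y)=0 .
\end{equation}
In particular, it is Lipschitz and positively homogeneous. Let $y(t)$ solve $y'=F(y)$ with $y(0)=(1,3b\alpha_1,0,\dots,0)$.

\begin{lemma}\label{lem-osc}
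\begin{enumerate}[(i)]
\item There are $b^p$ disjoint intervals of length $2/v_p$ in $[0,\tau]$, on each of which some $w_{p,a}(y(t))$ increases linearly from $-\alpha_p$ to $\alpha_p$.
\item There are $t^*\in(\tau,176m)$ and $\gamma>0$ such that $y(t+t^*)=\gamma y(t)$ for all $t\geqslant0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On $[0,\tau]$ we have $y_0=1$ and $y_1=\omega\tau+2\omega t\in(0,1)$. The variables $s_j=y_j/\alpha_j-3b$ therefore satisfy
\[
 s_1=v_1t,\qquad s_{j+1}'=v_{j+1}\varphi(s_j),\qquad s_{j+1}(0)=-3b .
\]
A \emph{sweep} of $s_j$ is a time interval during which $s_j$ traverses $[0,6b]$ with constant velocity $v_j$ (upward) or $-v_j$ (downward). We claim that $\{t\in[0,\tau]\colon s_j(t)\in[0,6b]\}$ is a finite disjoint union of sweeps, of which $b^{j-1}$ are upward.

This is clear for $j=1$. Assume it for some $j<p$. Outside the sweeps of $s_j$, the variable $s_{j+1}$ does not change. If it enters a sweep of velocity $\pm v_j$ with value $-3b$, then during that sweep
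\[
 s_{j+1}=-3b\pm6b\,\Phi(s_j),
\]
and it leaves with value $-3b$ again. In a downward sweep it stays negative. In an upward sweep it lies in $[0,6b]$ exactly when $\Phi(s_j)\in[\frac12,\frac32]$, which gives $b$ upward and $b$ downward sweeps of $s_{j+1}$. This proves the claim. It also shows that $y_j(\tau)=0$ for $j\geqslant2$.

In each upward sweep of $s_p$, take the $b$ intervals on which $s_p\in[6i,6i+2]$. On such an interval, $w_{p,6i+1}(y)=\alpha_p(s_p-6i-1)$ behaves as required.

(ii) The pair $(y_0,y_1)$ solves an autonomous system and, by uniqueness, never vanishes. We have
\[
 y_0y_1'-y_1y_0'=2\omega\bigl(y_0^2+((-y_1)^+)^2+y_1(y_1-y_0)^+\bigr)\geqslant\omega(y_0^2+y_1^2),
\]
as one checks in the three cases $y_1\geqslant y_0$, $0\leqslant y_1<y_0$ and $y_1<\min\{0,y_0\}$. So the polar angle increases at rate at least $\omega$, and the pair first returns to its initial ray at a time $t^*$ with $\tau<t^*\leqslant2\pi/\omega<176m$. During $[\tau,t^*]$ it is outside the sector $3b\alpha_1y_0<y_1<9b\alpha_1y_0$. By \eqref{eq-F} and induction on $j$, all $y_j$ with $j\geqslant2$ remain zero on this interval. Thus $y(t^*)$ is a positive multiple of $y(0)$, and homogeneity gives the claim.\qed
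\end{proof}

\subsection{Realization by an imprecise Markov chain}

Take $\states=\{*,0,\dots,p\}$, and associate with a gamble $f$ the vector $y$ given by $y_j=f(j)-f(*)$. Put $F_*=0$ and
\begin{align*}
 \Psi(y)&=\omega|y_1|+\omega|y_1-y_0|+\kappa\sum_{j,a}|w_{j,a}(y)|,\\
 G_k(f)&=F_k(y)-\Psi(y)+\frac1{4m}\sum_{l\in\states}\bigl(f(l)-f(k)\bigr)\qquad(k\in\states).
\end{align*}
Each $G_k$ is continuous, and linear on the cells cut out by \eqref{eq-planes}. Let $\qset_k$ be the convex hull of its gradients on these cells.

\begin{lemma}\label{lem-embed}
The set $\qset=\times_k\qset_k$ consists of rate matrices, has at most $H$ walls, and satisfies $\|\qset\|\leqslant1$ and $[\lQ f]_k=G_k(f)$. If $h(*)=0$ and $h(j)=y_j(0)$, then $h_t(j)-h_t(*)=e^{-t/4}y_j(t)$.
\end{lemma}

\begin{proof}
Consider a line that crosses the hyperplanes \eqref{eq-planes} transversally and one at a time. At each crossing the slope of $\Psi$ increases by at least the absolute change in the slope of $F_k$. Hence $G_k$ is concave along the line. Such lines are dense, so $G_k$ is concave. It is therefore the minimum of its linear pieces, that is, $G_k(f)=\min_{q\in\qset_k}qf$.

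An edge of $\qset_k$ has a normal cone of dimension $m-1$, on which $G_k$ is not differentiable. This cone must lie in one of the hyperplanes \eqref{eq-planes}, so there are at most $H$ walls.

As functions of $f$, the forms $y_0$, $y_1$, $y_1-y_0$ and $w_{j,a}$ have coefficients in $[-1,1]$. The partial derivatives of $F_k$ and $\Psi$ with respect to $f$ are thus bounded in absolute value by $4\omega$ and $3\omega$, respectively. Since $7\omega=\frac1{4m}$, the off-diagonal entries of all rows lie in $[0,\frac1{2m}]$. The rows sum to zero, because $G_k$ is unchanged by adding constants. So they are rows of rate matrices, and $\|\qset\|\leqslant1$.

Finally, $G_j(f)-G_*(f)=F_j(y)-y_j/4$. By homogeneity, $e^{-t/4}y(t)$ solves the system with this right-hand side, and uniqueness gives the last claim.\qed
\end{proof}

\subsection{Lower bounds}

\begin{theorem}\label{thm-lower}
Let $p,b\geqslant1$ be integers and $T>0$. There are a set $\qset$ with $m=p+2$ states, at most $H=p(4b+2)+2$ walls and $\|\qset\|\leqslant1$, and a gamble $0\leqslant h\leqslant1$, with the following properties.
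\begin{enumerate}[(i)]
\item Every exact schedule has more than $b^{m-2}\max\{1,\lfloor T/(176m)\rfloor\}$ steps.
\item If $T=1$, every schedule with at most $b^p$ steps has error greater than
\begin{equation}\label{eq-lower}
 (28mH)^{-(p+1)}(6b)^{-p(p+3)/2}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\qset$ and $h$ from Lemma~\ref{lem-embed}, with $\tau=\min\{1,T\}$. Every row $q\in\qset_*$ arises from $G_*$ by replacing each absolute value $|w|$ in $\Psi$ by $\theta w$, with a coefficient $\theta\in[-1,1]$ that depends on $q$ and $w$. So for each $a\in S$ there is $\theta\in[-1,1]$ such that, for all $t$,
\[
 qh_t-[\lQ h_t]_*\geqslant\kappa e^{-t/4}\bigl(|w_{p,a}(y(t))|-\theta\,w_{p,a}(y(t))\bigr)\geqslant0 .
\]
Let $I$ be one of the intervals of Lemma~\ref{lem-osc}(i), with its value of $a$. The expression in parentheses has integral $\alpha_p/v_p$ over $I$, whatever $\theta$ is. If a schedule has no time point in the interior of $I$, it follows that
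\begin{equation}\label{eq-loss}
 \int_I[Q(t)h_t-\lQ h_t]_*\dd t\geqslant e^{-1/4}\kappa\alpha_p/v_p .
\end{equation}
By Lemma~\ref{lem-osc}(ii), the integral is likewise positive over any translate $I+it^*\subseteq[0,T]$, $i\in\mathbb N$, that has no time point in its interior.

There are at least $b^p\max\{1,\lfloor T/t^*\rfloor\}$ disjoint intervals of these kinds in $[0,T]$. By Proposition~\ref{prop-error}, an exact schedule has a time point inside each of them. This proves (i).

A schedule with at most $b^p$ steps has fewer than $b^p$ interior time points, so \eqref{eq-loss} holds for some $I$. For $T=1$, Proposition~\ref{prop-error} bounds its error from below by
\[
 e^{-3/4}\,\frac{\kappa\alpha_p}{v_p}=e^{-3/4}\,2^pH\,\kappa^{p+1}(6b)^{-p(p+3)/2}.
\]
Since $\kappa=1/(28mH)$ and $2^pH>e^{3/4}$, this proves (ii).\qed
\end{proof}

\begin{corollary}\label{cor-sharp}
Consider all models with at most $H$ walls and $\|\qset\|\leqslant1$, and all gambles with $\|h\|_c\leqslant1$.
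\begin{enumerate}[(i)]
\item Fix the number of states $m\geqslant3$, and let $H\geqslant8m$. In the worst case, the least number of steps of an exact schedule on $[0,T]$ lies between $c_m(1+T)H^{m-2}$ and $C_m(1+T)H^{m-2}$, where $c_m,C_m>0$ depend only on $m$.
\item Let the number of states be arbitrary and $T=1$. For integers $L\geqslant3$, let $n^*(H,L)$ be the worst-case least number of steps of a schedule with error at most $e^{-L}$. If $L\to\infty$ with $\ln L=o(\ln H)$ and $\ln H=o(L)$, then
\[
 \ln n^*(H,L)=(1+o(1))\sqrt{2L\ln H}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm-main}(i) and from Theorem~\ref{thm-free} with $\eta=e^{-L}$. For the lower bounds we apply Theorem~\ref{thm-lower} with $b=\lfloor H/(8p)\rfloor$. If $H\geqslant8p$, then $b\geqslant H/(16p)$, and the example has at most $p(4b+2)+2\leqslant8pb\leqslant H$ walls. Taking $p=m-2$ gives (i).

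For (ii), fix $\beta\in(0,1)$ and take $p=\lfloor\beta\sqrt{2L/\ln H}\rfloor$. Then $p\to\infty$, $\ln p=o(\ln H)$ and $\ln b=(1+o(1))\ln H$. The bound \eqref{eq-lower} equals $\exp(-(\beta^2+o(1))L)$, which eventually exceeds $e^{-L}$. Hence
\[
 \ln n^*(H,L)\geqslant p\ln b=(\beta+o(1))\sqrt{2L\ln H}.
\]
Letting $\beta\to1$ completes the proof.\qed
\end{proof}

\begin{remark}
For $b=2$ and $T=1$, Theorem~\ref{thm-lower} gives models with $O(m)$ walls for which an accuracy of $e^{-O(m^2)}$ requires more than $2^{m-2}$ steps. So no bound on the number of steps can be polynomial in $m$, $H$, $\|\qset\|T$ and $\ln(1/E)$ simultaneously.
\end{remark}

\section{Concluding remarks}

The examples in \cite{skulj20} suggested that matrix exponential methods need far fewer steps than grid methods. With the stopping rule of Section~\ref{s-method}, this holds at high accuracy for every polyhedral model: the number of steps stays below an explicit bound as $E\to0$. In both regimes of Corollary~\ref{cor-sharp}, the method matches the worst-case order of the best schedule, even one chosen with knowledge of the solution.

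Our bounds count optimization steps rather than bit operations, and the lower bounds concern schedules rather than arbitrary algorithms. Sharpness refers to the number of walls. The optimal dependence on the number of constraints or of vertices is not settled here, and neither is the optimal constant in Corollary~\ref{cor-sharp}(i), where our $c_m$ and $C_m$ differ by a factor $m^{O(m)}$.

\begin{thebibliography}{99}

\bibitem{bonnesen}
Bonnesen, T., Fenchel, W.: Theorie der konvexen K\"orper. Springer, Berlin (1934)

\bibitem{buchholz}
Buchholz, P., Schulz, I.: Numerical analysis of continuous time Markov decision processes over finite horizons. Comput. Oper. Res. \textbf{38}(3), 651--659 (2011)

\bibitem{butkova}
Butkova, Y., Fox, G.: Optimal time-bounded reachability analysis for concurrent systems. In: TACAS 2019. LNCS, vol. 11428. Springer (2019)

\bibitem{camlibel}
Camlibel, M.K., Pang, J.S., Shen, J.: Conewise linear systems: non-Zenoness and observability. SIAM J. Control Optim. \textbf{45}(5), 1769--1800 (2006)

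\bibitem{erreygers}
Erreygers, A., De Bock, J.: Imprecise continuous-time Markov chains: efficient computational methods with guaranteed error bounds. In: ISIPTA 2017. PMLR, vol. 62, pp. 145--156 (2017)

\bibitem{fearnley}
Fearnley, J., Rabe, M., Schewe, S., Zhang, L.: Efficient approximation of optimal control for continuous-time Markov games. In: FSTTCS 2011. LIPIcs, vol. 13, pp. 399--410 (2011). Lemma numbers refer to arXiv:1011.0397

\bibitem{ky}
Khovanskii, A., Yakovenko, S.: Generalized Rolle theorem in $\RR^n$ and $\mathbb C$. J. Dyn. Control Syst. \textbf{2}(1), 103--123 (1996)

\bibitem{krak}
Krak, T., De Bock, J., Siebes, A.: Imprecise continuous-time Markov chains. Int. J. Approx. Reason. \textbf{88}, 452--528 (2017)

\bibitem{majumdar}
Majumdar, R., Salamati, M., Soudjani, S.: On decidability of time-bounded reachability in CTMDPs. In: ICALP 2020. LIPIcs, vol. 168, article 133 (2020)

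\bibitem{miller}
Miller, B.L.: Finite state continuous time Markov decision processes with a finite planning horizon. SIAM J. Control \textbf{6}(2), 266--280 (1968)

\bibitem{onn}
Onn, S., Rothblum, U.G.: Convex combinatorial optimization. Discrete Comput. Geom. \textbf{32}, 549--566 (2004)

\bibitem{shen}
Shen, J.: Robust non-Zenoness of piecewise affine systems with applications to linear complementarity systems. SIAM J. Optim. \textbf{24}(4), 2023--2056 (2014)

\bibitem{skulj15}
\v{S}kulj, D.: Efficient computation of the bounds of continuous time imprecise Markov chains. Appl. Math. Comput. \textbf{250}, 165--180 (2015)

\bibitem{skulj20}
\v{S}kulj, D.: Computing bounds for imprecise continuous-time Markov chains using normal cones. arXiv preprint (December 2020)

\bibitem{sussmann}
Sussmann, H.J.: A bang-bang theorem with bounds on the number of switchings. SIAM J. Control Optim. \textbf{17}(5), 629--651 (1979)

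\bibitem{telgarsky}
Telgarsky, M.: Benefits of depth in neural networks. In: COLT 2016. PMLR, vol. 49, pp. 1517--1539 (2016)

\end{thebibliography}
\end{document}
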